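# A Short Proof of Event-Triggered Tracking for Networked Control Systems with Unsaturated Zoom Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Ren, Dimarogonas and Jungers on input-to-state stability of the tracking error under event-triggered, delayed and quantized transmissions over asynchronous networks. After correcting misprints in its model and hypotheses, we prove the theorem with the original triggering rule and the original bounds on sampling periods and delays. Each node is required to carry a plant output or a feedback input, or else to have a zoom factor below one. The assumed non-saturation of the quantizers then makes the triggering thresholds vanish, so a Lyapunov function of time-triggered type suffices. An example shows that the Lyapunov inequalities and timing conditions alone do not imply the conclusion.

## I. Introduction

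In networked and quantized control systems (NQCS), signals are sampled, quantized, scheduled and delayed before they are used. For time-triggered control (TTC), the standard analysis adds a weighted square of the network-induced error to a Lyapunov function of the ideal loop, with a weight that solves a Riccati equation [3]. This construction was extended to delays in [4], to tracking in [5], and to quantized tracking in [6]. In periodic event-triggered control (PETC), an event-triggered mechanism (ETM) may discard a sample. The weight is then reset although the error has not been reduced, and the Lyapunov function can increase.

For delay-free networks, this difficulty is resolved in [7] by taking the maximum of the weighted error and the triggering threshold. Ren, Dimarogonas and Jungers [1, Theorem 1] state an input-to-state stability (ISS) result for PETC tracking with delays and quantization. They omit the proof and outline an argument with a similar maximum. Such an argument needs a growth estimate for the threshold and a comparison of the two branches on flows and at each kind of jump. The related work [2] has no quantizers and imposes an additional inequality at discarded samples.

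Our first contribution is a proof that needs none of these ingredients. The hypotheses of [1] force the quantizer ranges to shrink, and the transmitted signals are assumed to stay in these ranges. A sample can therefore be discarded only if the error is small in terms of the current range, so discarded samples act as a vanishing perturbation of TTC. Our second contribution is an example showing that the Lyapunov inequalities and timing conditions, on which the outline in [1] relies, are not sufficient by themselves.

The hypotheses printed in [1] cannot be satisfied, so we prove a corrected statement. Remarks 1 and 2 list the corrections and interpretations. We leave out one configuration: a node that carries only reference or feedforward signals and never zooms (Remark 3).

Section II fixes the notation, and Sections III and IV recall the problem and the model. Section V contains the theorem and its proof. Section VI gives the example, and Section VII concludes.

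## II. Preliminaries

We use the standard classes $\mathcal K_\infty$ and $\mathcal{KLL}$, and solutions on hybrid time domains as in [8]. In a hybrid time $(t,j)$, $t$ is the elapsed time and $j$ is the number of jumps. The norm $\|w\|_{(t,j)}$ is the larger of the essential supremum of $|w|$ on flows and its supremum at the points from which a jump occurs, both taken up to $(t,j)$.

Gradient inequalities that hold almost everywhere are used through the following standard fact. Let $\Phi$ be locally Lipschitz, let $F$ and $R$ be continuous, and let $\langle\nabla\Phi,F\rangle\le R$ almost everywhere. If a curve $p$ and $\Phi\circ p$ are differentiable at $t$ and $\dot p(t)=F(p(t))$, then $(\Phi\circ p)'(t)\le R(p(t))$.

Indeed, given $\epsilon>0$, we have $\langle\nabla\Phi,\dot p(t)\rangle\le R(p(t))+\epsilon$ almost everywhere near $p(t)$. Integrating along almost every segment parallel to $\dot p(t)$ and using continuity gives $\Phi(p(t)+u\dot p(t))-\Phi(p(t))\le u(R(p(t))+\epsilon)$ for small $u>0$. The claim follows because $p(t+u)=p(t)+u\dot p(t)+o(u)$. When $F$ and $R$ depend on further variables, we freeze those at time $t$.

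## III. Problem Formulation

### A. Tracking Problem

The plant, the reference system and the controller are
$$
\begin{aligned}
\dot x_{\rm p}&=f_{\rm p}(x_{\rm p},u_{\rm c}+u_{\rm f}), & y_{\rm p}&=g_{\rm p}(x_{\rm p}),\\
\dot x_{\rm r}&=f_{\rm p}(x_{\rm r},u_{\rm f}), & y_{\rm r}&=g_{\rm p}(x_{\rm r}),\\
\dot x_{\rm c}&=f_{\rm c}(x_{\rm c},y_{\rm p},y_{\rm r}), & u_{\rm c}&=g_{\rm c}(x_{\rm c}),
\end{aligned}\tag{1}
$$
where $u_{\rm f}$ is the feedforward input. The tracking error is $\eta:=x_{\rm p}-x_{\rm r}$, and $x:=(\eta,x_{\rm c},x_{\rm r})$.

### B. Information Transmission

Network $i\in\{1,\dots,N\}$ carries $z_i=(y^i_{\rm p},y^i_{\rm r},u^i_{\rm f},u^i_{\rm c})$, and its receivers hold a value $\hat z_i$. Write $\hat z_i-z_i=(e^i_{\rm p},e^i_{\rm r},e^i_{\rm f},e^i_{\rm c})$ and set
$$e^i_{\rm a}:=(e^i_{\rm p}-e^i_{\rm r},e^i_{\rm c}),\qquad e_i:=(e^i_{\rm a},e^i_{\rm r},e^i_{\rm f}),\qquad d:=|e_{\rm r}|+|e_{\rm f}|.$$
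Symbols without the index $i$ denote vectors stacked over all networks.

The vector $z_i$ is split into blocks $z^i_1,\dots,z^i_{\ell_i}$, one for each node. Node $l$ quantizes its block as $\mu^i_l\,\bar q^i_l(z^i_l/\mu^i_l)$, where $\mu^i_l>0$. It has a zoom factor $\Omega^i_l\in(0,1]$, and $\Omega_i:=\operatorname{diag}\{\Omega^i_1,\dots,\Omega^i_{\ell_i}\}$.

A scheduling protocol, such as Round-Robin or Try-Once-Discard, selects a node from $e_i$ and the transmission counter $\kappa_i$. We denote by $h_i=h_i(\kappa_i,e_i,\mu_i,z_i)$ the value that $e_i$ would take if the selected block of $\hat z_i$ were replaced at once by its quantized measurement and the other blocks were kept, as described in [1, Sec. III-C].

## IV. Hybrid Model

The sampling intervals of network $i$ lie in $[\varepsilon_i,T_i]$, where $\varepsilon_i>0$. Each sample is followed, before the next one, by an arrival with delay at most $\Delta_i\le T_i$.

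The state is $\mathfrak X=(x,e,\mu,m,\delta,\tau,\kappa,b,s)$. Here $m_i$ stores the pending update, $\delta_i$ is a clock, and $\tau_i$ is the time since the last sample. The flag $b_i\in\{0,1\}$ equals $1$ while an arrival is pending, and $s_i\in\{0,1\}$ records the last decision of the ETM. For every $i$, we require $\tau_i\in[0,T_i]$ if $b_i=0$ and $\tau_i\in[0,\Delta_i]$ if $b_i=1$.

Variables not displayed below stay constant. The flow is
$$\dot x=f(\delta,x,e),\qquad \dot e_i=g_i(\delta,x,e),\qquad \dot\delta_i=\dot\tau_i=1,\tag{2}$$
where $f$ and $g_i$ are the continuous maps obtained from (1). If $b_i=0$ and $\tau_i\ge\varepsilon_i$, network $i$ may take a *sample*:
$$
\tau_i^+=0,\quad b_i^+=1,\quad
\begin{cases}
s_i^+=1,\ \ m_i^+=h_i-e_i,\ \ \kappa_i^+=\kappa_i+1, & \Gamma_i\ge0,\\
s_i^+=0, & \Gamma_i<0,
\end{cases}\tag{3}
$$
with $\Gamma_i$ defined in (13). If $b_i=1$, it may have an *arrival*:
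$$e_i^+=e_i+s_im_i,\quad \mu_i^+=\Omega_i\mu_i,\quad m_i^+=-e_i-m_i,\quad b_i^+=0.\tag{4}$$
Simultaneous events are processed one at a time, in any order.

*Remark 1.* This is the model [1, (13)], made consistent with the impulsive model [1, (12)] that it represents. All timers obey their bounds, as [1, Assumption 2] requires, so the flow set is an intersection rather than the printed union. An arrival changes $e$ as in [1, (12b)], according to the decision made at the sampling time. The flag $s_i$ only stores this decision.

## V. Main Results

### A. Assumptions

Assumptions 1 and 2 of [1] are built into the model. We now state what is needed from the others. Their finitely many comparison functions are replaced, without loss of generality, by common bounds $\underline\alpha,\overline\alpha,\sigma\in\mathcal K_\infty$.

**Assumption 1** ([1, Assumptions 3, 4]). Each $\bar q^i_l$ vanishes near the origin and has a range parameter $\mathfrak m^i_l>0$. Along the solutions considered, no quantizer saturates:
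$$|z^i_l|\le\mathfrak m^i_l\,\mu^i_l\quad\text{for all } i,l.\tag{5}$$

**Assumption 2** ([1, Assumptions 5, 6]). There are functions $W_i(e_i,\mu_i,m_i,\kappa_i,b_i)$, locally Lipschitz in the first three arguments, continuous functions $H_{ib}\ge0$, and constants $\lambda_i\in[0,1)$ and $L_{ib}\ge0$, such that
$$\underline\alpha(|e^i_{\rm a}|)\le W_i\le\overline\alpha(|(e_i,\mu_i,m_i)|),\tag{6}$$
$$W_i(e_i,\mu_i,h_i-e_i,\kappa_i+1,1)\le\lambda_iW_i(e_i,\mu_i,m_i,\kappa_i,0)+\sigma(d),\tag{7}$$
$$W_i(e_i+m_i,\Omega_i\mu_i,-e_i-m_i,\kappa_i,0)\le W_i(e_i,\mu_i,m_i,\kappa_i,1)+\sigma(d),\tag{8}$$
$$\langle\partial W_i/\partial e_i,\,g_i\rangle\le L_{ib_i}W_i+H_{ib_i}(x,e)+\sigma(d).\tag{9}$$
These inequalities hold for all values of the arguments, except that (7) is required only for $z_i$ satisfying (5), and (9) only for almost all $(e_i,\mu_i,m_i)$.

**Assumption 3** ([1, Assumption 7]). There are locally Lipschitz functions $V,\varphi_{ib}\ge0$ with $\varphi_{ib}(0)=0$, continuous functions $K_{ib}(x,e,\mu,m)\ge0$, and constants $c,\theta_{ib},\gamma_{ib}>0$ and $\bar L_{ib}\in\mathbb R$, such that
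$$\underline\alpha(|\eta|)\le V(x)\le\overline\alpha(|x|)\tag{10}$$
and, for all values of the other arguments and almost all $x$,
$$\langle\nabla V,f\rangle\le-cV+\sum_{i=1}^N\big[(\gamma_{ib_i}^2-\theta_{ib_i})W_i^2-H_{ib_i}^2-K_{ib_i}-\varphi_{ib_i}(z_i)\big]+\sigma(d),\tag{11}$$
$$\langle\nabla\varphi_{ib_i},\dot z_i\rangle\le\bar L_{ib_i}\varphi_{ib_i}(z_i)+K_{ib_i}+H_{ib_i}^2+\sigma(d).\tag{12}$$

*Remark 2.* These assumptions differ from the printed ones as follows.

1. The upper bound in [1, (18)] depends on $|e_i|$ alone. At $e_i=0$, it combines with [1, (20)] to give $\underline\alpha(|m^i_{\rm a}|)\le0$ for every $m_i$, which is impossible. We use the weaker bound (6). We also weaken $H_{ib}>0$ to $H_{ib}\ge0$.
2. In [1, (23)], the minus sign belonging to $H_{ib_i}^2$ is printed in front of the whole sum. The arbitrary function $K_{ib_i}$ then enters positively, and the inequality expresses no dissipation. The signs in (11) are those used in the example of [1, Sec. VI].
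3. The notation in [1, (19)] suppresses the dependence of $h_i$ on the quantized signal, which is present in [1, (12)]. We read that inequality as holding for every unsaturated value of the signal.

### B. Decentralized Event-Triggered Mechanisms

As in [1], choose $\rho_i\in[0,1)$ with $\rho_i(\bar L_{i0}+\gamma_{i0})<1$, and let
$$
\begin{aligned}
\Gamma_i&:=\gamma_{i0}W_i^2(e_i,\mu_i,m_i,\kappa_i,0)-\rho_i\bar\lambda_i\varphi_{i0}(z_i),\\
\bar\lambda_i&:=\max\{\lambda_i,\ \rho_i\gamma_{i0}/(1-\rho_i\bar L_{i0})\}.
\end{aligned}\tag{13}
$$
For $b\in\{0,1\}$ and constants $\varrho_{ib}>0$, let $\phi_{ib}$ solve
$$\dot\phi_{ib}=-2L_{ib}\phi_{ib}-\gamma_{ib}\big((1+\varrho_{ib})\phi_{ib}^2+1\big),\qquad \phi_{ib}(0),\ \phi_{ib}(T_i)>0.\tag{14}$$
The right-hand side is negative whenever $\phi_{ib}\ge0$, so $\phi_{ib}$ is positive and decreasing on $[0,T_i]$. The further restrictions $\phi_{ib}(0)>1$ and $(1+\varrho_{ib})\bar\lambda_i^2\phi_{ib}^2(0)<1$ made in [1] will not be needed.

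### C. Tracking Performance Analysis

**Theorem 1.** Consider the system (2)–(4) with the ETMs (13) under Assumptions 1–3. Let each node either carry an entry of $(y_{\rm p},u_{\rm c})$ or have a zoom factor below one. Suppose that, for every $i$,
$$\gamma_{i0}\phi_{i0}(\tau)\ge(1+\varrho_{i1})\bar\lambda_i^2\gamma_{i1}\phi_{i1}(0),\qquad\tau\in[0,T_i],\tag{15a}$$
$$\gamma_{i1}\phi_{i1}(\tau)\ge(1+\varrho_{i0})\gamma_{i0}\phi_{i0}(\tau),\qquad\tau\in[0,\Delta_i].\tag{15b}$$
Then the system is ISS from $(e_{\rm r},e_{\rm f})$ to $(\eta,e_{\rm a})$. More precisely, there are $\beta\in\mathcal{KLL}$ and $\psi\in\mathcal K_\infty$ such that every solution obeying (5) satisfies, on its domain,
$$|(\eta,e_{\rm a})(t,j)|\le\beta(r,t,j)+\psi(\|e_{\rm f}\|_{(t,j)})+\psi(\|e_{\rm r}\|_{(t,j)}),\tag{16}$$
where $r:=|(x,e,\mu,m)(0,0)|\le|\mathfrak X(0,0)|$.

*Proof.* We drop the index $i$ when only one network is involved.

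**Step 1: every zoom factor is below one.** Suppose that $\Omega_l=1$. Then node $l$ carries an entry of $(y_{\rm p},u_{\rm c})$. Let $z$ have this entry equal to a small $\nu>0$ and all other entries zero. Take $\mu=(1,\dots,1)$ and $\hat z=0$, so that $d=0$ and $|e_{\rm a}|=\nu$.

For every parameter $\Omega^k\mu$, the vector $z$ satisfies (5) and is quantized to zero. Hence $h=e$, whichever node is selected. By (8) and (7),
$$W(e,\Omega^{k+1}\mu,-e,k+1,0)\le W(e,\Omega^k\mu,0,k+1,1)\le\lambda W(e,\Omega^k\mu,-e,k,0).$$
These values tend to zero, yet (6) bounds them below by $\underline\alpha(\nu)>0$. This contradiction gives $\omega:=\max_{i,l}\Omega^i_l<1$.

**Step 2: the Lyapunov function and its flow.** Put $P_{ib}:=\gamma_{ib}\phi_{ib}$ and
$$
w_i:=\begin{cases}W_i(e_i,\mu_i,m_i,\kappa_i,b_i),&s_i=1,\\ W_i(e_i,\Omega_i^{b_i}\mu_i,0,\kappa_i,0),&s_i=0,\end{cases}\tag{17}
$$
where $\Omega_i^{b_i}$ is a matrix power. Thus, after a discarded sample, we ignore the memory and treat the arrival as having already occurred. In both cases the last argument of $W_i$ is $s_ib_i$. Define
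$$S_i:=P_{i,s_ib_i}(\tau_i)\,w_i^2,\qquad U:=V(x)+\sum_{i=1}^NS_i.$$
The weights lie between positive constants. By (6) and (10), there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(|(\eta,e_{\rm a})|)\le U\le\alpha_2(|(x,e,\mu,m)|).\tag{18}$$

By Section II, (9) and (11) apply along flows at the arguments used in (17). Take all coefficients in the mode $s_ib_i$. Equation (14) reads $\dot P=-2LP-(1+\varrho)P^2-\gamma^2$. Hence (9) gives, for almost all times,
$$\dot S\le-\gamma^2w^2-(1+\varrho)(Pw)^2+2Pw\,(H+\sigma(d))\le-\gamma^2w^2+H^2+\sigma(d)^2/\varrho.$$
Sum over the networks, add (11), and drop the nonpositive terms $-K$ and $-\varphi$. With $a:=\min_{i,b}\{c,\theta_{ib}/P_{ib}(0)\}$ and a suitable $\chi\in\mathcal K_\infty$, we obtain
$$\dot U\le-aU+\chi(d).\tag{19}$$

**Step 3: jumps.** A jump of network $i$ affects only the term $S_i$ of $U$. We use $(p+q)^2\le(1+\varrho)p^2+(1+\varrho^{-1})q^2$.

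Just before a sample, $w=W(e,\mu,sm,\kappa,0)$. If the sample is transmitted, then (7), (15a) and $\lambda\le\bar\lambda$ give
$$S^+\le P_1(0)(\lambda w+\sigma(d))^2\le S+(1+\varrho_1^{-1})P_1(0)\sigma(d)^2.$$
At an arrival with $s=1$, (8) and (15b) give
$$S^+\le P_0(\tau)(w+\sigma(d))^2\le S+(1+\varrho_0^{-1})P_0(0)\sigma(d)^2.$$
At an arrival with $s=0$, (17) gives $S^+=S$.

If a sample is discarded, then $\gamma_0\,\underline\alpha(|e_{\rm a}|)^2<\rho\bar\lambda\varphi_0(z)$ by (6) and (13). The function $\varphi_0$ is continuous and vanishes at zero, and (5) gives $|z|\le(\max_l\mathfrak m_l)|\mu|$. Hence $|e_{\rm a}|\le\xi(|\mu|)$ for a fixed $\xi\in\mathcal K_\infty$, and (6) yields
$$S^+=P_0(0)\,W^2(e,\Omega\mu,0,\kappa,0)\le P_0(0)\,\overline\alpha\big(\xi(|\mu|)+d+|\mu|\big)^2.$$
After enlarging $\chi$, independently of the solution, every jump therefore satisfies
$$U^+\le U+\chi(d+|\mu|).\tag{20}$$

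**Step 4: integration.** In each network, samples and arrivals alternate, and samples are at least $\varepsilon_i$ apart. A time interval of length one thus contains at most $J:=\sum_i(2/\varepsilon_i+3)$ jumps. Samples are also at most $T:=\max_iT_i$ apart, so each network has had at least $t/T-2$ arrivals by time $t$. Consequently $|\mu|$ is nonincreasing and
$$|\mu(t,j)|\le r\,\omega^{t/T-2}.\tag{21}$$

Fix $(t,j)$, and put $D:=\|e_{\rm r}\|_{(t,j)}+\|e_{\rm f}\|_{(t,j)}$ and $M:=1/a+J/(1-\exp(-a))$. Integrating (19) and summing the discounted increments (20) gives
$$U(t_2,j_2)\le\exp(-a(t_2-t_1))\,U(t_1,j_1)+M\chi\big(D+|\mu(t_1,j_1)|\big)\tag{22}$$
for any two ordered hybrid times up to $(t,j)$. Apply (22) from $0$ to $t/2$ and then from $t/2$ to $t$. By (18), (21) and $\chi(p+q)\le\chi(2p)+\chi(2q)$,
$$U(t,j)\le\beta_0(r,t)+2M\chi(2D),$$
where
$$\beta_0(r,t):=\exp(-at/2)\big[\alpha_2(r)+M\chi(2r)\big]+M\chi\big(2r\,\omega^{t/(2T)-2}\big).$$
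The function $\beta_0$ is defined for all real $t$, is of class $\mathcal K_\infty$ in $r$, and decreases to zero in $t$. Since $j\le J(t+1)$, we have $t\ge\frac{t+j}{J+1}-1$. By (18), the estimate (16) holds with
$$\beta(r,t,j):=\alpha_1^{-1}\Big(3\beta_0\big(r,\tfrac{t+j}{J+1}-1\big)\Big),\qquad\psi(p):=\alpha_1^{-1}\big(6M\chi(4p)\big).\qquad\blacksquare$$

*Remark 3.* The condition on the nodes holds for the quantized measurement defined in [1, Sec. III-B], where the quantizers of all $\ell_i$ nodes act on $y^i_{\rm p}$. It also holds in the example of [1]. If nodes reserved for $(y_{\rm r},u_{\rm f})$ are admitted, we cover them only when their zoom factors are below one. The form of $h_i$ is used only in Step 1. When all zoom factors are below one, that step can be omitted and $h_i$ may be any function satisfying (7).

*Remark 4.* By (5) and (21), all transmitted signals tend to zero, including the transmitted reference and feedforward signals. This limitation comes from the hypotheses of [1], which combine non-saturation with a zoom at every arrival time.

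In comparison with earlier work, the flow estimate and the two estimates for transmitted samples are the TTC computations of [3]–[6], and splitting time at $t/2$ is the usual cascade argument [9]. The treatment of a zoom quantizer as part of the protocol comes from [10], and thresholds designed to decay appear, for instance, in [11]. What we add is the observation that the thresholds of [1] already decay, together with the definition (17), which removes any need to compare the two modes of $W_i$ at a discarded sample. Unlike the approach of [1] and [7], the proof involves no maximum of two functions and never differentiates the threshold. It does not use (12), and from the design of $\rho_i$ and $\bar\lambda_i$ it uses only $\bar\lambda_i\ge\lambda_i$.

## VI. Numerical Example

We show that (5)–(15) alone do not imply (16), so an additional ingredient such as Step 1 is necessary. The example has the form (2)–(4) with $\Omega=1$. Its maps $f,g,h$ are prescribed directly rather than derived from a plant and a quantizer with a dead zone, so it does not contradict Theorem 1.

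Let $N=1$, $x=z=\eta\in\mathbb R$, $e=e_{\rm a}\in\mathbb R$ and $d=0$. For both modes, take
$$\lambda=10^{-8},\quad L_b=L=10^{16},\quad\gamma_b=\gamma=10^9,\quad\theta_b=1,\quad H_b=0.$$
Let $v(e):=|e|$ for $|e|\le1$ and $v(e):=\exp(|e|-1)$ otherwise. Define $f$, $g$ and $h\ge0$ by
$$f=L(v(e)-\eta),\qquad g=L\min\{1,\lambda v(e)\},\qquad v(h(e))=\lambda v(e).$$

To verify Assumption 2, take $W=v(e)$ for $b=0$ and $W=\max\{\lambda v(e),v(e+m)\}$ for $b=1$. Then (6)–(8) are immediate. Inequality (9) follows from $|v'|\le\max\{1,v\}$ and $\max\{1,A\}\min\{1,B\}\le\max\{A,B\}$ for $A,B\ge0$.

To verify Assumption 3, take
$$V=80\eta^2/L,\qquad\varphi_0=40\eta^2,\qquad K_0=40Lv(e)^2,\qquad\varphi_1=K_1=0.$$
Since $2\eta f\le L(v(e)^2-\eta^2)$,
$$\dot V\le-\tfrac L2V-\varphi_0+80v(e)^2,\qquad\dot\varphi_0\le-L\varphi_0+K_0.$$
Both $80+40L$ and $80\lambda^{-2}$ are less than $\gamma^2-1$. Hence (10)–(12) hold with $c=L/2$ and $\bar L_b=2-L$. The choice $\rho=1/2$ is admissible and gives $\bar\lambda=10^{-7}$. A sample is then transmitted exactly when
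$$v(e)^2\ge2\cdot10^{-15}\eta^2.\tag{23}$$

Set $T=\Delta=L^{-1}\ln10^4$, $\phi_0(0)=10^6$ and $\phi_1(0)=2\cdot10^6$. For $\varrho_b=0$, both functions solve
$$\dot\phi=-L\big(2\phi+10^{-7}(\phi^2+1)\big).$$
The right-hand side exceeds $-3L\phi$ for $\phi\in[10^{-6},10^6]$. Thus, on $[0,T]$,
$$\phi_1>\phi_0\ge10^{-6}>2\cdot10^{-8}=\bar\lambda^2\phi_1(0).$$
By continuous dependence, (14) and (15) hold for all small $\varrho_0=\varrho_1>0$. So do the further restrictions of [1] mentioned after (14).

Now consider the flow on $[-T,T]$ with $e>0$ and
$$v(e(t))=10^{12}\exp(Lt),\qquad\eta(t)=10^{12}\cosh(Lt).$$
It solves (2), because $\lambda v(e)\ge1$ throughout. A sample at $t=0$ satisfies (23) and stores $m=\ln\lambda=-2LT$. Its arrival at $t=T$ returns $(\eta,e)$ to its value at $-T$. The next sample, taken immediately afterwards, has $v(e)^2/\eta^2<4\cdot10^{-16}$ and is discarded. Its arrival, taken with zero delay, leaves $(\eta,e)$ unchanged, and (23) does not depend on $m$.

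Repeating this cycle makes $(\eta,e)$ periodic and nonzero. Since $z$ is bounded, (5) holds with a large constant $\mu$. Since $d=0$, (16) fails.

The example also locates the obstacle for the function $V+\max\{\gamma_b\phi_bW^2,(1-b)\rho\varphi_b\}$ proposed in [1]. At the arrival at $t=T$, the second branch switches on, and the maximum jumps from at most $2\cdot10^{31}$ to at least $5\cdot10^{32}$.

## VII. Conclusions

We proved the corrected tracking theorem of [1] for unsaturated quantizers and nodes that carry a plant output or a feedback input, or else zoom in. The proof treats discarded samples as a vanishing perturbation of TTC and keeps the original ETMs and timing conditions. The example shows that a version without shrinking quantizer ranges, as needed to transmit persistent references, must use more than the inequalities (5)–(15).
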